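# Limits of coupled decompositions: the optimal number of iterations with one resource and feasible quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

The coupled-decompositions method (CDM) of Morell, López Vicario and Seco-Granados shares one resource among $J$ participants. It alternates a dual step, where a price is answered with demands, and a primal step, where feasible quotas are answered with marginal prices. We determine how far any method that uses only these replies can improve on it in the worst case. The costs are decreasing, differentiable and strictly convex, with no bounds on their curvature. The goal is an $\ell_1$ allocation error of at most a fraction $\varepsilon\le 1/4$ of the budget. For small $\varepsilon$, the CDM can need $\Omega(J\log(1/\varepsilon))$ iterations. For fixed $\varepsilon$, we prove that the deterministic optimum is $(1+o(1))\ln J/\ln\ln J$ iterations and that it is attained without dual steps. Randomized methods without dual steps need asymptotically the same number. With both dual steps and randomization, the optimum falls to $\log_2\log_2J+O(1)$. For variable $\varepsilon$, the optimal orders are $\log J/\log\log J+\log(1/\varepsilon)$ and $\log\log J+\log(1/\varepsilon)$, respectively. The lower bounds in $J$ already hold for water-filling over several power-limited radios.

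## 1 Introduction

Many allocation problems in communications have a separable objective and a single shared budget of power or bandwidth. Decomposition methods solve them through a dialogue between a controller and the participants [2]. In dual decomposition, the controller announces a price and collects demands. In primal decomposition, it divides the budget into quotas and collects marginal prices. Each exchange takes a round of signaling, so the number of iterations is a basic measure of performance.

Morell, López Vicario and Seco-Granados [1] joined the two exchanges in the coupled-decompositions method (CDM). It has no step-size, and they report that it needs far fewer iterations than the classical techniques. Their work raises two questions. How few iterations can any method built from these exchanges guarantee? And how much of that guarantee is due to using both of them?

In this article, we answer both questions for decreasing, differentiable and strictly convex costs without curvature bounds, when the quotas must respect the budget as in the CDM. For $J$ participants and a fixed small $\ell_1$ allocation error, the contributions are:

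(i) a convergence rate for the CDM that holds for all such costs, and an example on which it takes $\Omega(J)$ iterations;

(ii) a deterministic method that takes $(1+o(1))\ln J/\ln\ln J$ iterations and uses only quotas;

(iii) lower bounds with the same leading term for deterministic methods that use prices and quotas, and for randomized methods that use only quotas;

(iv) a randomized method that uses prices and quotas and takes $\log_2\log_2J+O(1)$ iterations, with a lower bound that matches it up to an additive constant.

Thus, in the worst case, adding prices to quotas saves nothing to first order for a deterministic controller, whereas it gives an exponential saving to a randomized one.

Section 2 defines the model and discusses earlier work. Section 3 states the main result. Section 4 presents the methods, Section 5 proves the lower bounds and Section 6 concludes.

## 2 Problem formulation and existing solutions

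### 2.1 Problem formulation

We work with the primal master problem ([1], Eq. 4), in which the local variables have been optimized out. With the budget scaled to one, it is

$$
\min_{\mathbf y}\ \sum_{j=1}^J p_j(y_j)\qquad\text{s.t.}\quad \sum_{j=1}^J y_j\le 1,\quad \mathbf y\in[0,1]^J, \tag{1}
$$

where $J\ge2$. An *instance* is any choice of costs whose marginal prices $\lambda_j=-p_j'$ are continuous, positive and strictly decreasing on $[0,1]$. The demand of participant $j$ at price $\mu\ge0$ is

$$
y_j(\mu)=\arg\min_{y\in[0,1]}\{p_j(y)+\mu y\}.
$$

It is continuous and non-increasing, equals one at $\mu=0$ and vanishes for large $\mu$. Hence the unique solution of (1) is $\mathbf y^*=\mathbf y(\mu^*)$, for a price $\mu^*$ at which the total demand is one. For $0<q\le1$, strict monotonicity gives

$$
\lambda_j(q)\ge\mu\iff q\le y_j(\mu),\qquad\qquad \lambda_j(q)\le\mu\implies y_j(\mu)\le q. \tag{2}
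$$

Moreover, $\mathbf y(\mu)$ and $\mathbf y^*$ are always comparable component-wise, so

$$
\textstyle\sum_j y_j(\mu)\ge1\implies \mathbf y(\mu)\ge\mathbf y^*. \tag{3}
$$

### 2.2 Methods and iterations

The controller knows $J$ and the target accuracy $\varepsilon$. It learns about the costs only through the two exchanges of ([1], Sec. 3.2).

- **Dual step.** It sends a price $\mu\ge0$ and receives $y_1(\mu),\dots,y_J(\mu)$.
- **Primal step.** It sends a *feasible* quota vector $\mathbf q$, that is, $\mathbf q\ge\mathbf 0$ and $\sum_jq_j\le1$. It receives $\lambda_1(q_1),\dots,\lambda_J(q_J)$.

An *iteration* is a dual step followed by a primal step, and either may be skipped. A *method* chooses each query as an arbitrary measurable function of all earlier replies and, if it is randomized, of a random seed. It ends with a feasible output $\hat{\mathbf y}$, which is *accurate* if $\|\hat{\mathbf y}-\mathbf y^*\|_1\le\varepsilon$.

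### 2.3 Primal and dual decomposition

Projected gradient methods on the primal or dual master problem fit this model, and so does bisection on the price. Their guarantees on the allocation error depend on the costs, through curvature bounds or a price range (see, e.g., [2,3]). Fontaine, Mannor and Perchet [4] use feasible primal queries in nested binary searches. They study regret under noisy replies, which is a different criterion from ours.

### 2.4 The CDM

The CDM starts at $\mu^0=0$. It obtains $\mathbf y^k=\mathbf y(\mu^k)$ and projects this vector onto the allocations of total one, which gives $\hat{\mathbf y}^k$. It then takes as $\mu^{k+1}$ the value closest to $\mu^k$ among the prices $\lambda_j(\hat y_j^k)$ with $0<\hat y^k_j<1$. It stops if $\mathbf y^k=\mathbf y^*$. A rate is derived in ([1], Sec. 4.1) for demands of power-law form. The next proposition gives the benchmark for general costs.

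**Proposition 1.** *On every instance, the CDM satisfies $\|\hat{\mathbf y}^k-\mathbf y^*\|_1\le2(J-1)(1-1/J)^k$. For every $J\ge3$, there is an instance with quadratic costs on which $\|\hat{\mathbf y}^k-\mathbf y^*\|_1\ge\frac19(1-1/J)^{2k}$ for all $k$.*

*Proof.* See the Appendix. ∎

The CDM therefore has a guarantee that does not depend on the costs, but it can need $\frac{J-1}{2}\ln\frac1{9\varepsilon}$ iterations.

### 2.5 Selection techniques

After discretization, (1) is a selection problem in $J$ sorted lists [5,6]. The algorithms of Frederickson and Johnson [6] and Hochbaum [7] reach our accuracy with $O(J\log(1/\varepsilon))$ individual evaluations, and these works also prove lower bounds for sequential computation. A primal step contains $J$ evaluations, so counting evaluations cannot show that the number of iterations grows with $J$. Nor are those algorithms organized in rounds of feasible quotas.

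The closest parallel result that we know is due to Hübschle-Schneider, Sanders and Müller ([8], Theorem 3). In a constant expected number of rounds, they find a threshold whose rank is within a constant factor of a target. Each list is probed at a random position, an extreme reply is selected, and its rank is counted. Our randomized method borrows this pattern, and the use of sampling for selection goes back to Floyd and Rivest [9]. However, the probes in [8] add up to about $J$ times the budget. We will see that a constant number of rounds is impossible with feasible quotas.

Our lower bounds use resisting oracles [10] and hidden layers that are uncovered one round at a time, as in [11,12]. In particular, Balkanski and Singer [12] obtain a bound of order $\log n/\log\log n$ in this way for submodular maximization, with a different oracle.

## 3 The optimal number of iterations

Let $T^{\rm pd}_{\rm det}$ be the least number of iterations within which some deterministic method is accurate on every instance. Let $T^{\rm pd}_{\rm rnd}$ be the same quantity for randomized methods that are accurate with probability at least $2/3$ on every instance. Define $T^{\rm p}_{\rm det}$ and $T^{\rm p}_{\rm rnd}$ likewise for methods without dual steps.

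**Theorem 1.** *In the model of Sections 2.1 and 2.2, let $J\ge16$ and $0<\varepsilon\le1/4$.*

*(i) Each $T\in\{T^{\rm p}_{\rm det},\,T^{\rm p}_{\rm rnd},\,T^{\rm pd}_{\rm det}\}$ satisfies*

$$
(1-o(1))\frac{\ln J}{\ln\ln J}\ \le\ T\ \le\ (1+o(1))\frac{\ln J}{\ln\ln J}+O\Big(\log\frac1\varepsilon\Big).
$$

*(ii) With dual steps and randomization,*

$$
\log_2\log_2J-5\ \le\ T^{\rm pd}_{\rm rnd}\ \le\ \log_2\log_2J+O\Big(\log\frac1\varepsilon\Big).
$$

*(iii) All four quantities are at least $(\log_2(1/\varepsilon)-8)/24$.*

*The implied constants are absolute, and the $o(1)$ terms vanish as $J\to\infty$, uniformly in $\varepsilon$.*

For large $J$, the optimal orders are therefore $\log J/\log\log J+\log(1/\varepsilon)$ in (i) and $\log\log J+\log(1/\varepsilon)$ in (ii).

## 4 Optimal methods

### 4.1 Description of the methods

An *envelope* is a vector $\mathbf u$ with $\mathbf y^*\le\mathbf u\le\mathbf 1$. Its *mass* is $U=\sum_ju_j\ge1$. The controller starts with $\mathbf u=\mathbf 1$, of mass $J$. It first reduces the mass by one of the following two procedures, and then refines the allocation. Participants with $u_j=0$ are ignored, unspecified quotas are zero, and ties are broken arbitrarily.

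#### 4.1.1 Reweighting

Let $K$ be the least integer such that $K\ge9$ and $(K/(3\ln K))^K>U$. Put $L=\ln K$ and $\theta=1/(8L)$.

Send the quotas $z_j=u_j/U$ and record $\pi_j=\lambda_j(z_j)$. Then repeat the following $K+\lceil16L\rceil$ times.

1. Call $j$ *active* if $z_j\le\theta$. Sort the active participants by decreasing $\pi_j$. Let $W_j$ be the sum of their values $z_i$ up to and including $j$.
2. *Raise* every active participant with $W_j\le2\theta$, by setting
$$
z_j\leftarrow\frac{z_j}{L\,(W_j+1/K)}. \tag{4}
$$
3. Send the new values $z_j$ as quotas to the raised participants only, and update their prices $\pi_j$.

Return $u_j'=\min\{u_j,\ z_j/\theta\}$.

#### 4.1.2 Sampling

Repeat the following while $x=\log_2U$ exceeds $64$.

1. Draw $n=\lceil\sqrt U/x\rceil$ participants independently, with probabilities $u_j/U$.
2. Send the quota $u_j/n$ to each distinct participant drawn. Let $\mu$ be the largest price that they return.
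3. Make a dual step at $\mu$. If $\sum_jy_j(\mu)\ge1$, replace each $u_j$ by $\min\{u_j,y_j(\mu)\}$.

The quotas are feasible because there are at most $n$ of them and none exceeds $1/n$. By (3), $\mathbf u$ remains an envelope.

### 4.2 Resource–price interpretation

Reweighting offers more to those who would pay most. An offer that is changed at least doubles, so the offers that fall short of the optimum have a bounded total over the whole run. In a typical one of $K$ rounds, they thus account for about $1/K$ of the budget and can be multiplied by nearly $K$. This leads to the relation $K^K\approx J$.

Sampling gives large quotas to a few participants in order to discover an informative price. The dual step then tests this price on everybody, and it consumes no budget. Each round roughly takes the square root of the mass.

### 4.3 Proof of the methods

**Proposition 2.** *Reweighting uses $R=K+\lceil16L\rceil+1$ feasible primal steps and returns an envelope of mass at most $8LR$. As $U\to\infty$, we have $R=(1+o(1))\ln U/\ln\ln U$ and $8LR=O(\log U)$.*

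*Proof.* The first quota vector has total one. The raised participants form a prefix of the sorted list, so by (4) each later vector has total at most

$$
\frac1L\int_0^{2\theta}\frac{dv}{v+1/K}=\frac{\ln(1+2\theta K)}{\ln K}\le1 .
$$

Since $K\ge4L$, we have $L(2\theta+1/K)\le1/2$. Hence a raise at least doubles $z_j$.

Call $j$ *short* if $z_j\le y_j^*$. By (2), this is equivalent to $\pi_j\ge\mu^*$, so the short active participants also form a prefix. The potential

$$
\Phi=\sum_j\min\{z_j,2y_j^*\}
$$

is non-decreasing and lies in $[0,2]$. Raising a short participant increases $\Phi$ by at least its old value $z_j$.

Let $w$ be the sum of $z_j$ over the short active participants at the start of a repetition. Suppose first that $w>2\theta$. Then all raised participants are short. Their old values sum to more than $\theta$, because the first active participant that is not raised has $W_j>2\theta$ and $z_j\le\theta$. This case can therefore occur at most $2/\theta=16L$ times.

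We can thus select $K$ repetitions whose values $w_1,\dots,w_K$ are at most $2\theta$. In these, all short active participants are raised, so $\sum_tw_t\le2$.

Assume that some $j$ is short and active at the end. It was then short and active throughout. By (4) and the arithmetic–geometric mean inequality, its initial value $u_j/U$ has been multiplied by at least

$$
\prod_{t=1}^K\frac1{L(w_t+1/K)}\ \ge\ \Big(\frac K{3L}\Big)^K>U .
$$

This gives $z_j>u_j\ge y_j^*$, a contradiction. Every participant therefore ends with $z_j>y_j^*$ or $z_j>\theta$, and in both cases $z_j/\theta\ge y^*_j$.

Each final $z_j$ is an entry of one of the $R$ quota vectors, so $\sum_jz_j/\theta\le8LR$. The asymptotic statements follow from $K\ln K=(1+o(1))\ln U$. ∎

The refinement stage adapts the halving idea of [5–7] to feasible quotas.

**Proposition 3.** *Given an envelope of mass $U$, a deterministic method finds an accurate output in at most $16U+12\lceil\log_2(U/\varepsilon)\rceil$ primal steps.*

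*Proof.* See the Appendix. ∎

Starting from $U=J$, we apply reweighting twice. The first application takes $(1+o(1))\ln J/\ln\ln J$ steps and leaves mass $O(\log J)$. The second takes $O(\log\log J)$ steps and leaves mass $O(\log\log J)$. Proposition 3 then finishes in $O(\log\log J+\log(1/\varepsilon))$ steps. This method is deterministic and has no dual steps, so it proves all three upper bounds in Theorem 1(i).

**Proposition 4.** *Started from $U=J$, sampling ends within $\log_2\log_2J$ repetitions with probability at least $0.99$.*

*Proof.* Consider one repetition. For all $j$ with $u_j>0$, whether drawn or not, put $\pi_j=\lambda_j(u_j/n)$ and

$$
F_j=\sum_{i:\,\pi_i\ge\pi_j}u_i,\qquad F_j^\circ=\sum_{i:\,\pi_i>\pi_j}u_i .
$$

Let $s=xU/n$, which is less than $U$, and define $\mathcal A=\{j:F_j<n\}$ and $\mathcal B=\{j:F^\circ_j\le s\}$. The mass of $\mathcal A$ is less than $n$, as seen from its member of lowest price. The mass of $\mathcal B$ is at least $s$, as seen from the non-member of highest price, if there is one.

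Call the repetition *successful* if the sample avoids $\mathcal A$ and meets $\mathcal B$. Since $n\le2\sqrt U/x$, the conditional probability of failure is at most

$$
\frac{n^2}U+\Big(1-\frac sU\Big)^n\le\frac4{x^2}+e^{-x}\le\frac5{x^2}. \tag{5}
$$

After a success, the drawn participant $j$ with $\pi_j=\mu$ has $F_j\ge n$ and $F_j^\circ\le s$. By (2), the total demand at $\mu$ is at least $F_j/n\ge1$, so the envelope is updated. Also by (2), $y_i(\mu)\le u_i/n$ whenever $\pi_i\le\mu$. The new mass is thus at most $s+U/n\le2x^2\sqrt U$. Since $x>64$, its binary logarithm $x'$ satisfies

$$
x'\le\frac x2+2\log_2x+1\le\frac x2+2\sqrt x .
$$

It follows that $x'\le3x/4$. It also follows that $\sqrt{x'}\le(\sqrt x+2)/\sqrt2$, and hence $\sqrt{x'}-5\le(\sqrt x-5)/\sqrt2$.

If repetition $k$ is executed after $k-1$ successes, the last inequality gives $3\cdot2^{(k-1)/2}<\sqrt{\log_2J}$, so $k<\log_2\log_2J$. Along any run, the bounds (5) up to and including the first failure sum to at most $5\cdot64^{-2}\sum_{i\ge0}(9/16)^i<0.01$. This bounds the probability that a failure occurs. ∎

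A sequence of $k$ repetitions fits into $k+1$ iterations. When sampling ends, the mass is bounded by an absolute constant, and Propositions 2 and 3 finish in $O(\log(1/\varepsilon))$ steps. If sampling has not ended in time, the method stops with any feasible output. This proves the upper bound in Theorem 1(ii).

## 5 Lower bounds from power allocation

### 5.1 A family of water-filling problems

We use the multi-radio application of ([1], Sec. 5.1). Each participant is a radio that water-fills its power over its own subcarriers. If these have noise-to-gain ratios $\nu_c$, its cost is

$$
p_j(y)=-\max\Big\{\sum_c\ln(1+P_c/\nu_c):\ P_c\ge0,\ \sum_cP_c\le y\Big\},\qquad 0\le y\le1 .
$$

Each radio is thus limited to the total budget. This limit does not change the optimum, but it truncates the replies to dual steps, and our proofs use that fact.

Fix integers $m,M\ge1$ and positive thresholds $a_0,\dots,a_m$ with $2a_t\le a_{t+1}$ and $a_m\le1/2$. Put $b_i=a_{\lfloor i/2\rfloor}$. The hidden data are *types* $\tau_1,\dots,\tau_J\in\{0,\dots,m\}$ and *offsets* $\xi_1,\dots,\xi_{2m+1}\in\{0,\dots,M-1\}$. Set $\sigma_{-1}=0$, $\sigma_0=\nu_0=1$ and

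$$
\sigma_{i+1}=\Big\lceil\frac{M\sigma_i}{b_i}\Big\rceil,\qquad 
\nu_{i+1}=\nu_i+\frac{b_i}{\sigma_i}\Big(1+\frac{\xi_{i+1}}M\Big),\qquad 0\le i\le 2m. \tag{6}
$$

Band $i$ consists of $\sigma_i-\sigma_{i-1}$ subcarriers of ratio $\nu_i$. A radio of type $t$ has its own copy of the bands $0,\dots,2t+1$. Define

$$
g_i(w)=\sum_{l=0}^i(\sigma_l-\sigma_{l-1})(w-\nu_l)^+,\qquad I_i=[\nu_i,\ \nu_i+1/\sigma_i).
$$

At the water level $w=1/\mu$, a radio of type $t$ demands $\min\{1,g_{2t+1}(w)\}$. Its price at quota $q$ is $1/w$, where $w\ge1$ solves $g_{2t+1}(w)=q$. These are therefore instances in the sense of Section 2.1. We call $I_i$ a *window*, and write $S_t=\{j:\tau_j\ge t\}$.

**Proposition 5.**

*(a) For $q\le a_t$, all radios in $S_t$ return the same price. It depends only on $q$ and $\xi_1,\dots,\xi_{2t}$.*

*(b) All radios in $S_t$ demand $\min\{1,g_{2t}(w)\}$ when $w$ is to the left of $I_{2t+1}$, and one when $w$ is to its right. Given $\xi_1,\dots,\xi_{2t}$, the $M$ possible positions of this window are disjoint.*

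*(c) Suppose that $S_m=\{j^*\}$ and*

$$
\sum_{j\ne j^*}a_{\tau_j}<\frac1{32}. \tag{7}
$$

*Then $y^*_{j^*}>3/4$. For $\varepsilon\le1/4$, every accurate output therefore has $\hat y_{j^*}>1/2\ge a_m$.*

*Proof.* See the Appendix. ∎

The controller must thus find the radio $j^*$. In what follows, $\varepsilon\le1/4$, and we regard the output of a method with $T$ iterations as the quota vector of iteration $T+1$.

### 5.2 Methods with primal and dual steps

Here we allow each iteration to contain $N$ adaptive dual steps before its primal step. The number $N$ may depend on $J$ and $\varepsilon$ in any way. In particular, this covers individual prices for the participants.

Fix a deterministic method, or fix the seed of a randomized one. Let

$$
H_t=(S_0,\dots,S_t;\ \xi_1,\dots,\xi_{2t}).
$$

Call a value of $H_t$ *opaque* if all instances of the family with this value produce the same queries and replies in the first $t$ iterations. Trivially, $H_0$ is opaque.

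**Proposition 6.** *Let $H_t$ be opaque, with $t<m$. Outside an exceptional set of fewer than $2^N$ values of $\xi_{2t+1}$, determined by $H_t$, the following holds. The quota vector $\mathbf q$ of iteration $t+1$ is determined by $H_t$ and $\xi_{2t+1}$. If in addition*

$$
q_j\le a_{t+1}\quad\text{for all }j\in S_{t+1}, \tag{8}
$$

*then $H_{t+1}$ is opaque for every $\xi_{2t+2}$.*

*Proof.* The costs of the radios outside $S_t$ are determined by $H_t$. By Proposition 5(b), the replies at a level outside $I_{2t+1}$ are therefore determined by $H_t$ and by the side of the window on which the level lies.

Simulate the $N$ dual steps, following both sides at each step. This gives a binary tree, determined by $H_t$, that contains fewer than $2^N$ levels. Declare $\xi_{2t+1}$ exceptional if its window contains one of these levels. Since the possible windows are disjoint, fewer than $2^N$ values are exceptional. Any other value determines the path followed in the tree, and hence $\mathbf q$.

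The costs of the radios outside $S_{t+1}$ are determined by $H_{t+1}$. Under (8), so are the prices returned by the radios in $S_{t+1}$, by Proposition 5(a). ∎

**Proposition 7.** *For every $N$:*

*(a) if $J\ge(128m)^m$, a deterministic method that is accurate on every instance needs at least $m$ iterations;*

*(b) if $\log_2J\ge10\cdot2^m$, a randomized method that is accurate with probability at least $2/3$ on every instance needs at least $m$ iterations.*

*Proof.* Suppose that the method has $T<m$ iterations. We prescribe sizes $k_t=|S_t|$, with $k_0=J$ and $k_m=1$, and thresholds such that $\sum_{t<m}k_ta_t<1/32$. This implies (7).

For $t=0,1,\dots$, we choose $\xi_{2t+1}$, $S_{t+1}$ and $\xi_{2t+2}$, in this order. Suppose that, for each $t\le T$, the offset $\xi_{2t+1}$ is not exceptional and (8) holds. Then Proposition 6 applies inductively, and (8) at $t=T$ gives $\hat y_{j^*}\le a_{T+1}\le a_m$. By Proposition 5(c), the output is inaccurate. To arrange (8), note that a feasible vector has fewer than $1/a_{t+1}$ entries above $a_{t+1}$.

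(a) Take $k_t=(128m)^{m-t}$ for $t\ge1$, $a_t=1/(64mk_t)$ for all $t$, and $M=2^N$. Then $\sum_{t<m}k_ta_t=1/64$, and a non-exceptional offset always exists. Moreover,

$$
1/a_{t+1}=64mk_{t+1}\le k_t/2 .
$$

At least $k_t/2\ge k_{t+1}$ radios in $S_t$ thus have $q_j\le a_{t+1}$, and we choose $S_{t+1}$ among them. After $t=T$, the remaining data are arbitrary, subject to the prescribed sizes.

(b) Write $r=m-t$. Take $\log_2k_t=10\cdot2^r-2r-10$ for $t\ge1$, $a_t=2^{-r-5}/k_t$ for all $t$, and $M=4m2^N$. Then $\sum_{t<m}k_ta_t<1/32$, and

$$
k_t\ge2^{2r+6}k_{t+1}^2\qquad(0\le t<m).
$$

Draw each offset uniformly, and draw $S_{t+1}$ uniformly among the subsets of $S_t$ of size $k_{t+1}$. Condition on the seed and on earlier choices that met both requirements. The offset $\xi_{2t+1}$ is exceptional with probability less than $1/(4m)$. If it is not exceptional, then $\mathbf q$ is fixed before $S_{t+1}$ is drawn, so (8) fails with probability at most

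$$
\frac1{a_{t+1}}\cdot\frac{k_{t+1}}{k_t}=\frac{2^{r+4}k_{t+1}^2}{k_t}\le2^{-r-2}.
$$

Over all $t$, the probabilities of these two events sum to less than $1/2$. The method is thus accurate with probability less than $1/2$ on a random instance, and hence on some fixed instance. ∎

The largest $m$ allowed in (a) is $(1-o(1))\ln J/\ln\ln J$, which gives the lower bound on $T^{\rm pd}_{\rm det}$. Taking $m=\lfloor\log_2\log_2J\rfloor-4$ in (b) gives the lower bound in Theorem 1(ii), which is trivial if this $m$ is not positive. Since $N$ is arbitrary, no number of dual steps fixed in advance can replace these primal steps.

### 5.3 Randomized methods with primal steps only

A random sample can test a few radios at large quotas. Without a dual step, however, this tells the controller little about the other radios.

**Proposition 8.** *Let $m\ge2$, $B=1+128m\lceil\ln m\rceil$ and $J\ge B^m$. If a method with $T$ primal steps and no dual steps is accurate with probability at least $2/3$ on every instance, then*

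$$
T+1>\frac m{1+4/\ln m}.
$$

*Proof.* Take $M=1$ and $a_t=B^t/(128mJ)$. Under the distribution $\mathbb P_0$, let the types be independent, with values in $\{0,\dots,m-1\}$ and $\mathbb P_0(\tau_j\ge t)=B^{-t}$ for $t<m$. Obtain $\mathbb P$ from $\mathbb P_0$ by changing the type of a uniformly chosen radio $j^*$ to $m$.

Under $\mathbb P$, the left side of (7) has mean at most $J\sum_{t<m}B^{-t}a_t=1/128$. By Markov's inequality, (7) fails with probability at most $1/4$.

Fix the seed and let $\mathbf q^1,\dots,\mathbf q^{T+1}$ be the quota vectors. Let $\ell_j^s$ be the number of thresholds among $a_0,\dots,a_{m-1}$ that are exceeded by some quota of radio $j$ in the first $s$ steps. Thus $\ell_j^0=0$. For $0\le s\le T$ and $0\le i<r<m$, consider the event

$$
E_j=\{\ell_j^s=i,\ \ q_j^{s+1}>a_r\}.
$$

On this event, the first $s$ quotas of $j$ are at most $a_i$. Fix the types of the other radios. By Proposition 5(a) and induction on the steps, if $E_j$ occurs for one value $\tau_j\ge i$, then it occurs for all such values. Therefore

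$$
\mathbb P(E_j\mid j^*=j)=\mathbb P_0(E_j\mid\tau_j\ge i)\le B^i\,\mathbb P_0(E_j).
$$

Let $\beta_i$ be the mean, under $\mathbb P_0$, of $\sum_{j:\,\ell_j^s=i}q_j^{s+1}$. Feasibility gives $\sum_i\beta_i\le1$, and the definition of $E_j$ gives $\sum_j\mathbb P_0(E_j)\le\beta_i/a_r$. Averaging over $j^*$, we get

$$
\mathbb P\big(\ell^s_{j^*}=i,\ q^{s+1}_{j^*}>a_r\big)\le\frac{B^i\beta_i}{Ja_r}=128m\,B^{i-r}\beta_i. \tag{9}
$$

Let $Z_s$ count the indices $r$ with $\ell^s_{j^*}<r<m$ and $q_{j^*}^{s+1}>a_r$. Then $\ell_{j^*}^{s+1}\le\ell_{j^*}^s+1+Z_s$. Summing (9) over $i$ and $r$ gives

$$
\mathbb E Z_s\le\frac{128m}{B-1}\le\frac1{\ln m}.
$$

By Markov's inequality, $\ell^{T+1}_{j^*}<(T+1)(1+4/\ln m)$ with probability at least $3/4$.

If the claimed bound on $T$ fails, this event implies $\ell_{j^*}^{T+1}<m$, and hence $\hat y_{j^*}\le a_{m-1}$. With probability at least $1/2$, it occurs together with (7), and the output is inaccurate by Proposition 5(c). Averaging over the seed contradicts the assumed success probability. ∎

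Since $\ln B=(1+o(1))\ln m$, the largest admissible $m$ is again $(1-o(1))\ln J/\ln\ln J$. This bounds $T^{\rm p}_{\rm rnd}$, and hence also $T^{\rm p}_{\rm det}$, which completes Theorem 1(i).

### 5.4 Dependence on the accuracy

The remaining bound is a variant of the usual lower bound for binary search. It uses general costs and hides the optimal price and the optimal quantity together.

**Proposition 9.** *For every $J\ge2$, we have $T^{\rm pd}_{\rm rnd}\ge(\log_2(1/\varepsilon)-8)/24$.*

*Proof.* See the Appendix. ∎

As $T^{\rm pd}_{\rm rnd}$ is the smallest of the four quantities, this proves Theorem 1(iii).

## 6 Conclusions and future work

We have determined the worst-case number of iterations for single-resource allocation with the messages of the CDM, feasible quotas and no curvature bounds. At fixed accuracy, the dependence on $J$, which is at least linear for the CDM, can be reduced to $(1+o(1))\ln J/\ln\ln J$ deterministically, and no further. Neither dual steps nor randomization alone improves this leading term. Together they give $\log_2\log_2J+O(1)$, which is also optimal.

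These results are asymptotic, and the constants were not tuned for practice. The hard water-filling instances have very many subcarriers and are badly conditioned. Some ill-conditioning is unavoidable, since bisection is fast when the price range and the slope of the total demand are bounded. We have not determined the best coefficient of $\log(1/\varepsilon)$. Our lower bounds also do not cover participants who report the optimal values of their subproblems in addition to the replies used by the CDM.

## Appendix

### Proof of Proposition 1

Let $E_k=\sum_jy_j^k-1$, so that $E_0=J-1$. If $E_k=0$, the optimum has been found. If $E_k>0$, the projection is $\hat y^k_j=(y_j^k-r)^+$ for some $r\ge E_k/J$, and all its entries are below one.

Each $j$ with $\hat y_j^k>0$ has $\lambda_j(\hat y_j^k)>\lambda_j(y^k_j)\ge\mu^k$. Thus $\mu^{k+1}$ is the least of these prices. By (2), $\mathbf y^{k+1}\ge\hat{\mathbf y}^k$, so $E_{k+1}\ge0$. No demand increases, and the demand of a participant attaining the least price falls by exactly $r$. Hence $E_{k+1}\le(1-1/J)E_k$. By (3), both $\mathbf y^*$ and $\hat{\mathbf y}^k$ are at $\ell_1$ distance $E_k$ from $\mathbf y^k$, which gives the upper bound.

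For the example, put $c=1/(2J)$, $y_1^*=1-(J-1)c$, $\mu^*=J+1$ and

$$
\lambda_1(y)=\mu^*+y_1^*-y,\qquad \lambda_j(y)=\mu^*+J(c-y)\quad(j\ge2).
$$

The optimum is $(y_1^*,c,\dots,c)$. Write $\Delta_k=\mu^*-\mu^k$.

The first projection is uniform and has error at least $y_1^*-1/J\ge1/3$. It gives $\Delta_1=1/2$ and $\mathbf y^1=(1,1/J,\dots,1/J)$. The next projection subtracts $(J-1)/J^2$ from each entry. Participant 1 then sets the price, and

$$
\Delta_2=\frac{(J-1)(J-2)}{2J^2}\in\Big[\frac19,\ 1-y_1^*\Big).
$$

For $k\ge2$, we have inductively $y_1^k=y_1^*+\Delta_k$ and $y_j^k=c+\Delta_k/J$ for $j\ge2$. The projection subtracts $(2J-1)\Delta_k/J^2$, which leaves $0<\hat y_j^k<c$ for $j\ge2$. These participants return prices above $\mu^*$. Participant 1 again sets the price, and $\Delta_{k+1}=(1-1/J)^2\Delta_k$. Finally, $\hat y_1^k-y_1^*=\Delta_{k+1}$ for all $k\ge1$, which gives the lower bound. ∎

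### Proof of Proposition 3

We maintain bounds $\mathbf l\le\mathbf y^*\le\mathbf u$, starting from $\mathbf l=\mathbf 0$, and halve the gap $G=\sum_j(u_j-l_j)$ in each stage.

Put $h_j=(u_j-l_j)/4$. For each $j$ with $h_j>0$ and each $i\in\{1,2,3,4\}$, create an item $(j,i)$ of weight $h_j$ and price $\lambda_j(l_j+ih_j)$. For fixed $i$, the required quotas are at most one each, and their total is at most $1+G$. Split them greedily into consecutive feasible groups. Any two consecutive groups have total greater than one, so there are at most $2G+3$ groups. All prices are thus obtained in at most $8G+12$ primal steps.

Sort the items by decreasing price. By (2), the items with $l_j+ih_j\le y_j^*$ form a prefix $P$. It contains $\lfloor(y_j^*-l_j)/h_j\rfloor$ items of participant $j$. With $D=1-\sum_jl_j$, its weight therefore lies in $[D-G/4,\,D]$.

Let $P^-$ be the shortest prefix of weight at least $D-G/4$, and let $P^+$ be the longest prefix of weight at most $D$. Then $P^-\subseteq P\subseteq P^+$, and the weights of $P^-$ and $P^+$ differ by at most $G/4$. If $P^\pm$ contains $c_j^\pm$ items of participant $j$, then

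$$
l_j'=l_j+c_j^-h_j,\qquad u_j'=\min\{u_j,\ l_j+(c_j^++1)h_j\}
$$

are valid bounds. Their gap is at most $G/4+\sum_jh_j=G/2$.

After $\lceil\log_2(U/\varepsilon)\rceil$ stages, the vector $\mathbf l$ is feasible and accurate. Summing $8G+12$ over the stages gives the stated count. ∎

### Proof of Proposition 5

The function $g_i$ has slope $\sigma_i$ to the right of $\nu_i$. For $w\le\nu_{2t+1}$, the power used by every radio in $S_t$ is $g_{2t}(w)$, which depends only on $\xi_1,\dots,\xi_{2t}$. By (6), $g_{2t}(\nu_{2t+1})\ge b_{2t}=a_t$. This proves (a) and the claim in (b) about levels to the left of the window.

To the right of the window, $g_{2t+1}(w)\ge\sigma_{2t+1}(w-\nu_{2t+1})\ge1$, so all radios in $S_t$ demand one. The possible left endpoints of the window are spaced by $b_{2t}/(M\sigma_{2t})\ge1/\sigma_{2t+1}$. This completes (b).

For (c), equation (6) and $b_i\le1/2$ give

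$$
\nu_{i+1}+\frac1{\sigma_{i+1}}\ \le\ \nu_i+\frac{2b_i}{\sigma_i}\ \le\ \nu_i+\frac1{\sigma_i}. \tag{10}
$$

At the level $\bar w=\nu_{2m+1}+1/\sigma_{2m+1}$, radio $j^*$ demands one. By (3), $\mathbf y^*\le\mathbf y(1/\bar w)$. By (10), $\bar w\le\nu_i+2b_i/\sigma_i$ for all $i\le2m$. Induction on $i$, using (10) and $g_i(\nu_i)=g_{i-1}(\nu_i)$, gives

$$
g_i(\nu_i+2b_i/\sigma_i)\le2(b_0+\dots+b_i).
$$

A radio of type $t<m$ therefore receives at most $4(a_0+\dots+a_t)\le8a_t$ at the optimum. By (7), the radios other than $j^*$ receive less than $1/4$ in total. ∎

### Proof of Proposition 9

Let $Q_0=[0,1]\times[2,3]$. Divide $Q_t$ into a $4\times4$ grid, and choose $Q_{t+1}$ uniformly among the four central cells. The squares shrink to a point $(x^*,\mu^*)$.

Let the graph of $\lambda_1$ be the polygonal curve through all upper-left corners, the limit point and all lower-right corners. Let the graph of $x\mapsto\lambda_2(1-x)$ pass in the same way through the lower-left and upper-right corners. For $j\ge3$, put $\lambda_j(y)=1-y/2$. This is an instance with optimum $(x^*,1-x^*,0,\dots,0)$.

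An iteration probes the two curves along three lines: the horizontal line at height $\mu$ and the vertical lines $x=q_1$ and $x=1-q_2$. If a line misses the interior of $Q_t$, the corresponding replies are determined by $Q_0,\dots,Q_t$. Associate one more line, $x=\hat y_1$, with the output.

Fix the seed of a method with $T$ iterations and process its $3T+1$ lines in order. For each line, reveal at least one new square, and continue until the line misses the interior of the latest square. Each line is determined by the squares revealed before it, and it meets the interiors of at most two of the four central cells. Thus each line reveals at most two squares on average.

By Markov's inequality, the index $\rho$ of the last revealed square is less than $12T+4$ with probability at least $1/2$. The output line misses the interior of $Q_\rho$, whereas $(x^*,\mu^*)\in Q_{\rho+1}$. On this event,

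$$
|\hat y_1-x^*|\ge4^{-\rho-1}\ge2^{-24T-8}.
$$

A success probability of $2/3$ therefore requires $2^{-24T-8}\le\varepsilon$. ∎
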